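# Deterministic Sensing Matrices That Stay Near the Welch Bound at Every Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic sensing matrices of nearly optimal coherence are designed for one size, and the known resizing methods do not preserve their optimality. We show that a single matrix can be nearly optimal at all sizes simultaneously. For every $\varepsilon>0$ and every $n$, column replacement gives an $n\times n$ matrix over $\{\pm1,\pm i\}$ whose first $m$ rows have coherence at most $(1+\varepsilon)/\sqrt m$ for every $m\ge C_\varepsilon\sqrt n\log n$. The constant $1$ is optimal by the Welch bound, and the range of $m$ is optimal up to the logarithm. We also construct one infinite matrix all of whose upper-left $m\times n$ corners satisfy the same bound for $n$ up to $m^{3/2-o(1)}$, and an infinite $\pm1$ matrix with this property for $n$ up to $m^{5/4-o(1)}$. All constructions take deterministic polynomial time.

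## 1 Introduction

In compressive sensing [2], a $K$-sparse vector $\mathbf x\in\mathbb C^n$ is recovered from $\mathbf y=\mathbf A\mathbf x$, where $\mathbf A$ has $m\ll n$ rows. Deterministic choices of $\mathbf A$ are usually judged by the following quantity.

**Definition 1.** The coherence of a matrix with columns $\mathbf a_\alpha$ is
$$\mu(\mathbf A)=\max_{\alpha\ne\alpha'}\frac{|\langle \mathbf a_\alpha,\mathbf a_{\alpha'}\rangle|}{\|\mathbf a_\alpha\|_2\|\mathbf a_{\alpha'}\|_2}.$$

Orthogonal Matching Pursuit and $\ell_1$-minimization recover every $K$-sparse vector when $K<(1+1/\mu)/2$ [3]. The bounds of Welch [4] and Levenshtein [5] state, respectively, that
$$\mu^2\ge\frac{n-m}{m(n-1)},\qquad\qquad \mu^2\ge\frac{2n-m^2-m}{(m+1)(n-m)}\quad(n>m^2).\tag{1}$$
For every prime power $q$, mutually unbiased bases give a $q\times q^2$ matrix of coherence $1/\sqrt q$ [6, 7]. Guarantees that go beyond coherence, such as [8], are a separate subject.

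To obtain further sizes, Amini, Montazerhodjat and Marvasti [9] used Kronecker products. Mohades and Kahaei [1] used the column replacement of Colbourn, Horsley and McLean [10]. They proved that if a pattern has $N$ rows, and any two of its columns agree in at most $d_{\mathbf P}$ places, then the resized matrix satisfies
$$\mu\le \frac{d_{\mathbf P}+(N-d_{\mathbf P})\,\mu(\mathbf A)}{N}.\tag{2}$$
This guarantee never falls below $\mu(\mathbf A)$, although the benchmark $1/\sqrt m$ falls by a factor $\sqrt N$.

One can instead start afresh with a matrix of nearby prime size, but the measurements already taken are then wasted. This matters whenever the number of measurements is not known in advance, as in sequential sensing [11]. Ideally, resizing would just mean reading more rows of one fixed matrix, and every truncation would be optimal.

The usual constructions fall short of this. Truncations of random matrices have coherence of order $\sqrt{(\log n)/m}$. Truncations of algebraic sequence families of period $N$ obey bounds of order $\sqrt N(\log N)/m$ [12]. Recursions of Rudin–Shapiro type [13] control all partial sums, but only up to a constant factor. To our knowledge, no earlier construction with $n/m\to\infty$ approaches the Welch bound even throughout one interval $m_0\le m\le 2m_0$.

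We prove that this ideal can be achieved. The proof has three steps.

1. Column replacement with a Kerdock primary matrix turns inner products into values of a polynomial. Each new block of rows adds one monomial.
2. Such a polynomial can grow in small steps, over a long but finite range, while its modulus stays equal to the square root of its number of terms.
3. Many such polynomials are run on different sets of column pairs. They are retired and replaced in turn, so the growth never has to stop.

The exponential sum in step 1 is known from the theory of $\mathbb Z_4$ Kerdock codes [7, 14], and its use for doubling the length resembles the interleaved sequences of [15]. The selectors in step 3 are a simple form of the building sets of Davis and Jedwab [16]. Lemma 1 is standard discrepancy theory [17]. The new ingredients are the slowly growing polynomials and the retirement schedule.

Section 2 gives the constructions, Section 3 compares them with lower bounds, and Section 4 concludes. Three calculations are placed in the appendices.

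## 2 Construction of Nested Sensing Matrices

Write $\Phi[m,n]$ for the upper-left $m\times n$ corner of $\Phi$. Throughout, $n\ge2$.

**Theorem 1.** *For every $\varepsilon>0$ there is $C$ such that, for every $n$, some $n\times n$ matrix $\Phi$ with entries in $\{\pm1,\pm i\}$ satisfies*
$$\mu(\Phi[m,n])\le\frac{1+\varepsilon}{\sqrt m}\tag{3}$$
*for every integer $m$ with $C\sqrt n\log n\le m\le n$.*

**Theorem 2.** *For every $\varepsilon>0$ there is $C$ for which the following exist.*

*(a) An infinite matrix over $\{\pm1,\pm i\}$ that satisfies (3) for all $m,n$ with $m\ge Cn^{2/3}\log^3n$.*

*(b) An infinite matrix over $\{\pm1\}$ that satisfies (3) for all $m,n$ with $m\ge Cn^{4/5}\log^9n$.*

For fixed $\varepsilon$, the proofs compute $\Phi[m,n]$ deterministically in time polynomial in $m$ and $n$.

The *correlation* of columns $\alpha,\alpha'$ on a set of rows is the sum of $\Phi_{r\alpha}\overline{\Phi_{r\alpha'}}$ over these rows. Let $S_m$ be their correlation on the first $m$ rows. For entries of modulus one, (3) says that $|S_m|\le(1+\varepsilon)\sqrt m$ for every two distinct columns.

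**Definition 2** [10]. Let the entries of a *pattern matrix* be labels of columns of a *primary matrix*. *Column replacement* substitutes the corresponding column for each entry of the pattern.

The following tool is proved in Appendix A.

**Lemma 1.** *Let $f_1,\dots,f_N$ be functions from a finite set $\Omega$ to the closed unit disc. In deterministic polynomial time one can find:*

*(a) signs such that $|\sum_l\pm f_l|\le2\sqrt{N\ln(4|\Omega|)}$ on $\Omega$;*

*(b) an ordering in which every partial sum is, uniformly on $\Omega$, within $7\sqrt{N\ln(4|\Omega|)}$ of $\lambda\sum_lf_l$ for some $\lambda\in[0,1]$.*

### 2.1 Generating Flat Sequences of Monomials

We treat two settings together.

- In the *quaternary* setting, variables take the values $\pm i$. A *polynomial* is a sum of distinct square-free monomials, each with coefficient $1$.
- In the *binary* setting, variables take the values $\pm1$, and the coefficients may be $\pm1$. This setting is needed only for Theorem 2(b).

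Let $\#P$ be the number of terms of $P$. Write $P\subset P'$ if every term of $P$ is a term of $P'$. A product of polynomials in disjoint variables is a polynomial, and the numbers of terms multiply.

**Selectors.** In the quaternary setting put $e_0=1+z_1z_2$ and $e_1=z_1+z_2$. In the binary setting put $e_0=1+z_1$ and $e_1=z_2-z_1z_2$. At every point, one of $e_0,e_1$ vanishes and the other has modulus $2$.

For $J=2^u$, take all products of $u$ such factors on disjoint pairs of variables. These are the *selectors of order $J$*, denoted $E_0,\dots,E_{J-1}$. Each has $J$ terms, and no two share a monomial. At every point exactly one of them is nonzero, and its modulus is $J$. Its index is the *address* of the point.

**Lemma 2.** *In either setting, for all $\eta>0$ and $T>1$ there are $\rho\in(1,1+\eta]$ and polynomials $R_0\subset R_1\subset\dots\subset R_F$ such that*
$$\#R_f=\rho^f\,\#R_0,\qquad \rho^F\ge T,\qquad |R_f|^2\le(1+\eta)\,\#R_f\ \text{ at every point.}$$

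*Proof.* For each integer $c\ge2$ we construct $V\subset V^+$ with
$$|V|^2=\#V,\qquad \#V^+=\rho\,\#V,\qquad |V^+|^2\le\sigma\,\#V^+,$$
where $\rho>1$ and $\sigma\ge1$ satisfy $\rho\to1$ and $\log\sigma/\log\rho\to0$ as $c\to\infty$.

This suffices. Put $F=\lceil\log T/\log\rho\rceil$, and let $R_f$ be the product of $f$ copies of $V^+$ and $F-f$ copies of $V$, on $F$ fixed disjoint sets of variables. Then $|R_f|^2\le\sigma^F\#R_f$, and $\sigma^F\to1$.

*Quaternary setting.* The polynomial $1+z_1z_2+z_1z_3+z_2z_3$ takes only the values $\pm2$. Let $V$ be a product of $c$ disjoint copies of it, and let $V^+=V+z$ with a new variable $z$. Since $V$ is real and $z$ is imaginary,
$$|V^+|^2=4^c+1=\#V^+.$$
Thus $\rho=1+4^{-c}$ and $\sigma=1$.

*Binary setting.* Write each variable as $(-1)^\xi$ with $\xi\in\mathbb F_2$. For a binary matrix $G$ of rank $h$, the function
$$B_G(\xi,\zeta)=2^h(-1)^{\xi^TG\zeta}$$
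is a polynomial with $4^h$ terms. Indeed, $\xi^TG\zeta$ is a sum of $h$ products $\lambda\lambda'$ of independent linear forms, and
$$2(-1)^{\lambda\lambda'}=1+(-1)^\lambda+(-1)^{\lambda'}-(-1)^{\lambda+\lambda'}.$$

Put $r=2^c$ and fix an injective additive map $\iota:\mathbb F_r\to\mathbb F_{2r}$. For $p\in\mathbb F_r$, let $G_p$ be the block-diagonal binary matrix with these blocks:

- two copies of multiplication by $p+p'$ on $\mathbb F_r$, for each $p'\in\mathbb F_r\setminus\{0\}$;
- multiplication by $\iota(p)$ on $\mathbb F_{2r}$.

The map $p\mapsto G_p+G_0$ is additive. For $p\ne0$,
$$\operatorname{rank}G_p=\operatorname{rank}G_0-2c+(c+1)=\operatorname{rank}G_0-(c-1).$$
Identify $\mathbb F_r$ with $\mathbb F_2^c$, take new variables $\omega\in\mathbb F_2^c$, and put
$$V=B_{G_0},\qquad V^+=V-\sum_{p\ne0}(-1)^{p\cdot\omega}B_{G_p}.$$
Then $\rho=1+4(r-1)/r^2$. At any point,
$$V^+/V=1-\frac2r\sum_{p\ne0}\chi(p)$$
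for an additive character $\chi$. The sum is $-1$ or $r-1$, so the ratio is $1+2/r$ or $-1+2/r$. We may take $\sigma=(1+2/r)^2/\rho\le1+8/r^2$. ∎

Lemma 2 allows growth only by a prescribed finite factor. The next theorem removes this restriction.

**Theorem 3.** *In either setting, let $0<\delta<1$. There are constants $v,t_0,C_0$, a power $\Lambda\ge2^{16}$ of $16$, disjoint groups $Z_0,Z_1,\dots$ of $v$ variables each, and an infinite sequence of terms $M_1,M_2,\dots$ with the following properties.*

*The sequence is partitioned into* tracks. *Each track has a* generation *$k\ge0$, and its members are terms of one product $P'(Z_k)P''(Z_{k+1})$ of polynomials. Let $X_t$ and $k_t$ be the track and generation of $M_t$, and put $W_t=\sum_{l\le t}\Lambda^{k_l}$.*

*(a) For all $t$, $W_t\le C_0\Lambda^{k_t}$. For $t\le t_0$, $k_t=0$. For $t>t_0$, $\Lambda^{k_t}\le\delta^2W_{t-1}$.*

*(b) Give each track $X$ of generation $k$ any complex number $g_X$ with $|g_X|\le\Lambda^{k/2}$. Then, at every point and for every $t\ge t_0$,*
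$$\Big|\sum_{l\le t}M_l\,g_{X_l}\Big|\le(1+\delta)\sqrt{W_t}.$$

*Proof.* Choose a power of two $J\ge4$ and $0<\eta<1$ such that
$$\frac{\sqrt{1+\eta}}{J-1}\left(\frac{\sqrt{1+\eta}\,J^2}{J-1}+1\right)\le1+\delta.\tag{4}$$
Put $\Lambda=J^{2J}$ and apply Lemma 2 with $T=\Lambda^2$. Let $E_j$ be the selectors of order $J$. Let $H_0,\dots,H_{\Pi-1}$ be the selectors of another order $\Pi$, and put $H=\sum_pH_p$. Thus $\#H=\Pi^2$ and $|H|=\Pi$.

Each group $Z_k$ has three disjoint parts, used by the $E_j$, the $R_f$ and the $H_p$. Hence $v=v_0+2\log_2\Pi$, where $v_0$ does not depend on $\Pi$. Take $\Pi\ge1/\delta$ so large that
$$49\,(v+1)\ln4\le\Pi.\tag{5}$$

*Tracks.* There is a track $(k,j,j')$ of generation $k$ for all $0\le j,j'<J$. In *state* $f$, it consists of the terms of
$$E_j(Z_k)\,R_f(Z_k)\,H(Z_k)\cdot E_{j'}(Z_{k+1}).$$
Give each of these terms the *weight* $\Lambda^k$. With $Q=J^2\Pi^2\#R_0$, the track has weight $w=Q\Lambda^k\rho^f$.

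The contribution of this track to the sum in (b) vanishes unless $Z_k$ and $Z_{k+1}$ have $E$-addresses $j$ and $j'$. In that case its modulus is at most
$$J^2\,\Pi\,|R_f|\,\Lambda^{k/2}\le J\sqrt{(1+\eta)\,w}.\tag{6}$$

*Schedule.* Introduce a real time $\tau\ge0$ and the level $L(\tau)=QJ^{2\tau}$. The track $(k,j,j')$ is *alive* when
$$kJ+j\le\tau\le(k+1)J+j'-1.$$
Before this interval it is empty, and afterwards it stays unchanged. While alive, it is in the largest state whose weight is at most $L(\tau)$. Since $Q\Lambda^k\le L(\tau)<Q\Lambda^{k+2}$ throughout the interval, Lemma 2 provides enough states, and the weight exceeds $L(\tau)/\rho$.

Changes occur at a discrete set of times. At each such time, update the affected tracks one after another. The new terms of a track form a product $\Delta H$. Append them to the sequence in the *pieces* $\Delta H_0,\dots,\Delta H_{\Pi-1}$. Order each piece by Lemma 1(b), where $\Omega$ is the set of the $4^v$ values of $(Z_k,Z_{k+1})$. Let $t_0$ be the number of terms appended before time $J$. All of these have generation $0$.

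*Total weight.* Let $\tau\ge J-1$, and write $\lfloor\tau\rfloor=kJ+j_0$ with $0\le j_0<J$. The tracks $(k,j,j')$ with $j\le j_0$ and $j'\ge1$ are alive. So are the tracks $(k-1,j,j')$ with $j'\ge j_0+2$; there are no such indices when $k=0$. The number of living tracks is therefore at least
$$(j_0+1)(J-1)+J\max(0,J-j_0-2)\ge(J-1)^2.$$
Taking a limit from the left, for $\tau\ge J$ the total weight just before the changes at time $\tau$ is at least
$$(J-1)^2L(\tau)/\rho.\tag{7}$$

A term of generation $k$ is appended at a time in $[kJ,(k+2)J)$. If this time is at least $J$, then (7) is at least $Q\Lambda^k\ge\delta^{-2}\Lambda^k$. In all cases, only generations up to $k+1$ have started, and their total weight is at most $2J^2Q\Lambda^{k+3}$. This proves (a).

*The sum.* Fix a point, and let $h_k$ be the $E$-address of $Z_k$. Only the tracks $(k,h_k,h_{k+1})$ contribute. They are born at the strictly increasing integer times $b_k=kJ+h_k$, and the $k$th retires at time $b_{k+1}-1$.

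At time $\tau$, the latest of them to be born has weight at most $L(\tau)$. The one born $l\ge1$ places earlier retired by time $\tau-l$, so its weight is at most $J^{-2l}L(\tau)$. By (6), their total contribution has modulus at most
$$J\sqrt{(1+\eta)L(\tau)}\sum_{l\ge0}J^{-l}=\frac{\sqrt{1+\eta}\,J^2}{J-1}\sqrt{L(\tau)}.\tag{8}$$

This bound also holds between any two pieces appended at time $\tau$. Indeed, only one $H_p$ is nonzero at our point, so every track then has either its old value or its new value.

Inside a piece, the sum is a convex combination of its values at the two ends of the piece, plus an error. A piece has weight at most $L(\tau)/\Pi$. By Lemma 1(b) and (5), the error is at most
$$7\sqrt{(v+1)\ln4\cdot L(\tau)/\Pi}\le\sqrt{L(\tau)}.$$
Adding this to (8), and using (7) and (4), proves (b). ∎

We pass from this sequence to a matrix by replacing each term with a batch of rows.

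**Lemma 3.** *Let the rows of a matrix be divided into consecutive batches, the $t$th having $N\Lambda^{k_t}$ rows. Fix two columns and $m>NW_{t_0}$. Suppose that:*

*(i) for some point and some numbers $g_X$ as in Theorem 3(b), the correlation on each batch $t$ is $\sqrt N\,M_t\,g_{X_t}$;*

*(ii) in the batch containing row $m$, the correlation on every initial part has modulus at most $11$ times the square root of the batch size.*

*Then $|S_m|\le(1+12\delta)\sqrt m$.*

*Proof.* Row $m$ lies in a batch $t>t_0$. By Theorem 3,
$$|S_m|\le(1+\delta)\sqrt{NW_{t-1}}+11\sqrt{N\Lambda^{k_t}}\le(1+12\delta)\sqrt{NW_{t-1}},$$
and $NW_{t-1}<m$. ∎

### 2.2 Case Study: the Kerdock Primary Matrix

Let $q=2^s$, and let $\operatorname{tr}$ be the trace from $\mathbb F_q$ to $\mathbb F_2$. The field has a self-dual basis [18], meaning that in coordinates $\operatorname{tr}(xy)=\sum_lx_ly_l$. We identify $\mathbb F_q$ with $\mathbb F_2^s$ through such a basis, and pad shorter binary vectors with zeros.

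Put $\theta(x)=i^{|x|}$, where $|x|$ is the Hamming weight. The primary matrix has rows $x\in\mathbb F_q$, columns $(a,b)\in\mathbb F_q^2$, and entries $\theta(ax)(-1)^{\operatorname{tr}(bx)}$.

Each $d\in\mathbb F_q$ defines a pattern row whose entry in column $(a,b)$ is $(a,b+da)$. The second coordinate is the two-dimensional Reed–Solomon pattern used in [1]. Column replacement turns this pattern row into the $q\times q^2$ block
$$D_d(x;a,b)=\theta(ax)(-1)^{\operatorname{tr}((b+da)x)}.$$

**Lemma 4.** *Fix distinct columns $(a,b)$ and $(a',b')$. If $a=a'$, their correlation on every $D_d$ is zero. Otherwise there are $z\in\{\pm i\}^s$ and $\gamma\in\mathbb C$ with $|\gamma|=\sqrt q$ such that, for every $d$, their correlation on $D_d$ is $\gamma\prod_lz_l^{d_l}$.*

The proof is in Appendix B.

**Example 1.** For $s\ge4$, stack the blocks with $d=0000,1100,1010,0110,0001$. Their polynomial is $1+z_1z_2+z_1z_3+z_2z_3+z_4$, whose values are $\pm2\pm i$. The first $m$ rows therefore have coherence exactly $1/\sqrt m$ for each of $m=q,4q,5q$. For the full matrix, (2) gives only a bound exceeding $1/5$ if the second coordinates are counted, and at best $1/\sqrt q$.

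*Proof of Theorem 1.* We may assume $\varepsilon<1$. Apply Theorem 3 in the quaternary setting with $\delta=\varepsilon/12$. Let $q$ be the least power of two with $q\ge4^v\sqrt n$, and keep any $n$ of the $q^2$ columns.

Identify $Z_k$ with the first $v$ coordinates of $\mathbb F_2^s$ when $k$ is even, and with the next $v$ when $k$ is odd. Then $M_t$ has an exponent vector $d_t\in\mathbb F_2^{2v}$. Write $\Lambda^{k_t}=2^e$. Batch $t$ consists of the blocks $D_{(d_t,d')}$, where $d'$ runs through $\mathbb F_2^e$ in binary counting order. Order the rows within each block by Lemma 1(b), where $\Omega$ is the set of pairs of columns.

Generate batches until there are at least $n$ rows, and keep the first $n$. There are enough coordinates for this. Indeed, a batch that is used has either $e=0$, or $2^e\le W_{t-1}<n/q\le q/4^v$.

We check Lemma 3 with $N=q$. If $a=a'$, take all $g_X=0$. Otherwise, Lemma 4 shows that the correlation on batch $t$ is
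$$\gamma\,M_t(z)\prod_{l=2v+1}^{2v+e}(1+z_l).$$
Since $|1+z_l|=\sqrt2$, condition (i) holds.

For (ii), a proper initial segment of $\mathbb F_2^e$ is a disjoint union of subcubes of distinct dimensions below $e$. A subcube of dimension $h$ contributes at most $\sqrt{q2^h}$. Including one last, possibly incomplete block, the correlation on an initial part of the batch has modulus at most
$$(1+\sqrt2)\sqrt{q2^e}+\sqrt q+7\sqrt{q\ln(2n^2)}.\tag{9}$$
If row $m$ lies in this batch, Theorem 3(a) gives $m\le C_0q2^e$. So $m\ge C_0q\ln(2n^2)$ implies $2^e\ge\ln(2n^2)$, and then (9) is at most $11\sqrt{q2^e}$.

Since $q=O_\varepsilon(\sqrt n)$, Lemma 3 gives (3) for all $m\ge C\sqrt n\log n$. ∎

### 2.3 Matrix Resizing in Both Directions

To add columns as well as rows, the field must grow. We give each group $Z_k$ its own field. A track of generation $k$ joins the fields numbered $k$ and $k+1$ by a Kronecker product.

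The binary case needs a substitute for Lemma 4. It is obtained in Appendix C by modifying the characteristic-two analogue of the $p^2\times p^3$ matrices of [1].

**Lemma 5.** *Let $q=2^s>2^{v+2^v}$. For each binary polynomial $P$ in $v$ variables and each term $M$ of $P$, there is a $q^2\times q^3$ matrix $D_{P,M}$ over $\{\pm1\}$, with columns $(a,b,b^*)\in\mathbb F_q^3$, such that the following hold.*

*(a) Distinct columns with the same $a$ have correlation zero. Columns with different $a$ have correlation $\pm qM(z)$. Here $z\in\{\pm1\}^v$ depends only on the columns, and the sign depends only on the columns and $P$.*

*(b) Let $Y$ be spanned by some of the self-dual basis vectors. The rows split into $q/|Y|$ equal parts such that two distinct columns in $Y^3$ have nonzero correlation on at most one part, and on no part if they have the same $a$.*

*Proof of Theorem 2.* Assume $\varepsilon<1$, and apply Theorem 3 in the relevant setting with $\delta=\varepsilon/13$. Put $\ell_k=\lceil\log_2(k+1)\rceil$, and let $s_*$ be a large constant. Number the columns $\alpha=0,1,2,\dots$. An integer below $q$ is identified with an element of $\mathbb F_q$ through its binary digits.

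We first define the batches of generation $k$ on the columns $\alpha<n_k$, for an increasing sequence $n_k$.

*Quaternary batches.* Put
$$q_k=2^{s_*-\ell_k}\Lambda^{k/2},\qquad n_k=q_k^3,\qquad e_k=\ell_k+\ell_{k+1}.$$
Then $q_kq_{k+1}2^{e_k}=N\Lambda^k$, with $N$ independent of $k$. Choose $s_*$ so that $\log_2q_k\ge v+e_k$ for all $k$.

Deal the binary digits of $\alpha$ cyclically into three integers $\alpha_0,\alpha_1,\alpha_2$. If $\alpha<n_k$, all three are below $q_k$. The *label* of $\alpha$ in field $k$ is then $(a,b)=(\alpha_2,\alpha_{k\bmod2})$.

Let a term of generation $k$ have exponent vectors $d$ on $Z_k$ and $d''$ on $Z_{k+1}$. Its batch has one block for each $d'\in\mathbb F_2^{e_k}$, in binary counting order. In that block, column $\alpha$ is the Kronecker product of its labelled columns in $D_{(d,d')}$ over $\mathbb F_{q_k}$ and in $D_{d''}$ over $\mathbb F_{q_{k+1}}$. Order each block by Lemma 1(b), using all pairs of columns below $n_k$.

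Correlations multiply under Kronecker products. If two distinct columns have the same $\alpha_2$, their values of $b$ differ in at least one of the two fields, so every block has correlation zero. Otherwise Lemma 4 supplies $z^{(k)}$ and $\gamma_k$ in field $k$. Assign to $Z_k$ the first $v$ coordinates of $z^{(k)}$. The batch correlation is
$$M_t\,\gamma_k\gamma_{k+1}\prod_{l=v+1}^{v+e_k}\big(1+z_l^{(k)}\big),$$
which has the form required in Lemma 3(i).

Estimate (9) applies with block size $q_kq_{k+1}$ and with $n_k$ columns. For large $k$ we have $2^{e_k}\ge(k+1)^2\ge\ln(2n_k^2)$, so (ii) holds.

*Binary batches.* Put
$$q_k=2^{s_*}\Lambda^{k/4},\qquad n_k=(q_k/4^{\ell_k})^5,$$
with $s_*>v+2^v$. Then $q_k^2q_{k+1}^2=N\Lambda^k$, with $N$ independent of $k$.

Deal the digits of $\alpha$ into five integers. For $\alpha<n_k$, the label in field $k$ is $(\alpha_4,\alpha_0,\alpha_1)$ if $k$ is even, and $(\alpha_4,\alpha_2,\alpha_3)$ if $k$ is odd. It lies in $Y_k^3$ for a coordinate subspace $Y_k$ of index $4^{\ell_k}$.

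Let $M'M''$ be a term of a track with product $P'(Z_k)P''(Z_{k+1})$. In its batch, column $\alpha$ is the Kronecker product of its labelled columns in $D_{P',M'}$ over $\mathbb F_{q_k}$ and in $D_{P'',M''}$ over $\mathbb F_{q_{k+1}}$. Lemma 5(a) gives condition (i), with $g_X=\pm\Lambda^{k/2}$ or $g_X=0$.

Split the batch into $4^{\ell_k}$ parts by applying Lemma 5(b) to the first factor. For two distinct columns, at most one part has nonzero correlation. This includes the case of equal labels in field $k$, since the second factor then has correlation zero. Order each part by Lemma 1(b). The correlation on an initial part of the batch has modulus at most
$$\sqrt{N\Lambda^k}\left(1+7\sqrt{4^{-\ell_k}\ln(2n_k^2)}\right).$$
Hence (ii) holds for large $k$.

*The remaining entries.* In both cases, column $\alpha$ is still undefined on the set $\mathcal R_\alpha$ of rows belonging to generations with $n_k\le\alpha$. If this set is nonempty, let $k$ be the largest such generation. By Theorem 3(a), the set lies within the first $m_\alpha=C_0N\Lambda^k$ rows. If it is empty, put $m_\alpha=0$.

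Fill these entries for $\alpha=0,1,\dots$ in turn. By Lemma 1(a), we can use signs for which the correlation on $\mathcal R_\alpha$ with every earlier column has modulus at most $2\sqrt{m_\alpha\ln(4\alpha)}$.

Now fix $\alpha'<\alpha<n$. Apply Lemma 3 with the entries in the rows of $\mathcal R_\alpha$ temporarily set to zero, taking $g_X=0$ for the corresponding generations. Once $m$ exceeds a constant, Theorem 3(a) makes the generation of row $m$ large enough for (ii). If also $m\ge m_\alpha$, restoring the entries gives
$$|S_m|\le(1+12\delta)\sqrt m+2\sqrt{m_\alpha\ln(4n)}.\tag{10}$$

The inequality $n_k<n$ implies $k=O(\log n)$. It follows that $m_\alpha=O(n^{2/3}\log^2n)$ in the quaternary case and $m_\alpha=O(n^{4/5}\log^8n)$ in the binary case. In the stated ranges, with $C$ large, we therefore have $m\ge m_\alpha$, and the last term of (10) is at most $\delta\sqrt m$. This proves (3). ∎

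## 3 Comparison with Lower Bounds

*The constant.* For $m=o(n)$, the Welch bound gives $\mu\ge(1-o(1))/\sqrt m$. Thus every such corner covered by Theorems 1 and 2 is within a factor $1+\varepsilon+o(1)$ of the best complex matrix designed for that size alone.

*The range.* If $m\to\infty$ and $m=o(\sqrt n)$, the Levenshtein bound gives $\mu\ge(\sqrt2-o(1))/\sqrt m$. For $\varepsilon<\sqrt2-1$, inequality (3) then fails even for a single value of $m$. So the threshold in Theorem 1 is optimal up to a factor $O_\varepsilon(\log n)$.

*Recovery.* Acquisition may stop after any number $m$ of measurements in the stated range. By [3], both standard algorithms then recover every $K$-sparse vector with
$$K<\frac12\left(1+\frac{\sqrt m}{1+\varepsilon}\right).$$

The constants $C$ produced by the proofs are very large. The results are asymptotic, and no simulations are reported.

## 4 Conclusion

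Column replacement can add rows to a sensing matrix while keeping its coherence arbitrarily close to the Welch bound after every new row. For a fixed number of columns, this holds in the full possible range, up to a logarithm. Combined with Kronecker products, the method gives infinite quaternary and binary matrices that are resized in both directions simply by cropping. It remains open whether the exponents $2/3$ and $4/5$ in Theorem 2 can be lowered to $1/2$.

## Appendix A: Proof of Lemma 1

(a) Regard the real and imaginary parts as $2|\Omega|$ real coordinates. Choose the signs one at a time to minimize $\sum\cosh(\lambda S)$, where $S$ runs over the coordinates of the current signed sum. Averaging over the two signs shows that each step multiplies this quantity by at most $\cosh\lambda\le e^{\lambda^2/2}$.

At the end, every coordinate satisfies $e^{\lambda|S|}\le4|\Omega|e^{\lambda^2N/2}$. The choice $\lambda=\sqrt{2\ln(4|\Omega|)/N}$ gives $|S|\le\sqrt{2N\ln(4|\Omega|)}$, and (a) follows.

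(b) Pad with zero functions to a power of two $N'<2N$. Pair the functions and apply (a) to half the difference of each pair. This splits the list into two equal halves. Their sums are half the total, up to opposite errors of modulus at most $\sqrt{2N'\ln(4|\Omega|)}$.

Order each half recursively. Every partial sum then differs from its proportional share of the total by at most
$$\sqrt{2N'\ln(4|\Omega|)}\sum_{l\ge0}2^{-l/2}\le7\sqrt{N\ln(4|\Omega|)}.$$
Finally, delete the zero functions. ∎

## Appendix B: Proof of Lemma 4

Put $A=a+a'$ and $B=b+b'$. If $A=0$, then $B\ne0$, and the correlation is $\sum_x(-1)^{\operatorname{tr}(Bx)}=0$.

Suppose $A\ne0$. Self-duality gives $\theta(x+y)=\theta(x)\theta(y)(-1)^{\operatorname{tr}(xy)}$. Since $\operatorname{tr}(w^2)=\operatorname{tr}(w)$,
$$\theta(ax)\overline{\theta(a'x)}=\theta(Ax)(-1)^{\operatorname{tr}(\sqrt{Aa'}\,x)}.$$
Put $\beta=(B+\sqrt{Aa'})/A$ and substitute $y=Ax$. The correlation becomes
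$$\sum_y\theta(y)(-1)^{\operatorname{tr}((\beta+d)y)}=\prod_{l=1}^s\big(1+i(-1)^{\beta_l+d_l}\big).$$
At $d=0$ this has modulus $\sqrt q$. Changing $d_l$ from $0$ to $1$ multiplies it by $z_l=-i(-1)^{\beta_l}$. ∎

## Appendix C: Proof of Lemma 5

For $c\ne0$ and $\kappa\in\mathbb F_q$, consider the matrix with rows $(x,y)\in\mathbb F_q^2$ and entries
$$(-1)^{\operatorname{tr}\left(c(axy+bx+b^*y)+\sqrt a\,(x+\kappa y)\right)}.\tag{C-1}$$
The exponent is additive in $(a,b,b^*)$. Let $(A,B,B^*)$ be the difference of two distinct column labels. If $A=0$, the correlation is the sum of a nontrivial character, so it vanishes.

If $A\ne0$, the sum over $x$ vanishes unless $y=B/A+1/(c\sqrt A)$. The correlation is therefore
$$q\,(-1)^{\operatorname{tr}((B^*+\kappa B)/\sqrt A)}\,(-1)^{\operatorname{tr}(\kappa/c)}\,(-1)^{\operatorname{tr}(c\beta)},\qquad\beta=BB^*/A.\tag{C-2}$$

We next choose $c_0$ such that the elements $c_0+d$, for $d\in\mathbb F_2^v$, are nonzero and have inverses that are linearly independent over $\mathbb F_2$. For each nonempty $I\subseteq\mathbb F_2^v$, the rational function $\sum_{d\in I}1/(X+d)$ is nonzero and has fewer than $2^v$ zeros. Together with the poles, this excludes at most $2^{v+2^v}<q$ values, so $c_0$ exists.

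By independence, the signs $(-1)^{\operatorname{tr}(\kappa/(c_0+d))}$ can be prescribed arbitrarily through the choice of $\kappa$. Choose $\kappa=\kappa(P)$ so that they match the coefficients of $P$. For a term $M$ with exponent vector $d$, let $D_{P,M}$ be (C-1) with $c=c_0+d$. Then (C-2) gives (a), with $z_l=(-1)^{\beta_l}$.

For (b), split the rows according to the coset of $Y$ containing $cy$.

- If $A\ne0$, only one value of $y$ contributes.
- If $A=0$ and $B\ne0$, every sum over $x$ vanishes.
- If $A=B=0$, then $B^*\in Y\setminus\{0\}$. The trace form is nondegenerate on $Y$, so the sum over each coset vanishes. ∎
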